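# The optimal R-linear rate constant of continuous first-order methods for quasi-strongly monotone Lipschitz equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear rates of inertial extragradient algorithms for strongly pseudo-monotone variational inequalities are derived from two properties of the operator: $L$-Lipschitz continuity, and the inequality $\langle Fx,x-p\rangle\ge\delta\|x-p\|^2$ at the solution $p$. We determine, to first order in $1/\kappa=\delta/L$, the best rate these properties allow for unconstrained problems in an infinite-dimensional Hilbert space. Among deterministic methods whose queries depend continuously on the observed operator values, the optimal R-linear rate per evaluation is
$$1-\frac{2\varphi^{-5/2}}{\kappa}+O(\kappa^{-4/3}),\qquad \varphi=\frac{1+\sqrt5}{2}.$$
A Popov-type algorithm with two stepsizes and no inertial term attains this rate. The lower bound allows arbitrary inertia, unbounded memory and continuous self-adaptive stepsizes, and it holds for a Baire-generic operator of the class. Its proof rests on a sharp inequality for complex electrical networks.

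**Keywords:** Inertial extragradient method; Popov's method; quasi-strongly monotone mapping; lower complexity bound; R-linear rate

**AMS class:** 47J25; 65K15; 65Y20; 90C60

## 1 Introduction

Given a real Hilbert space $H$, a closed convex set $C\subset H$ and $F:H\to H$, the variational inequality $\mathrm{VI}(C,F)$ asks for $p\in C$ with
$$\langle Fp,x-p\rangle\ge0\quad\forall x\in C.$$
Standard solvers include the extragradient method [2], Popov's method [3], and the forward-backward-forward and subgradient extragradient methods [4, 5].

Thong and Vuong [1] proved R-linear convergence of inertial, self-adaptive versions of the last two methods for $L$-Lipschitz, $\delta$-strongly pseudo-monotone $F$. They observed that inertia helps in experiments. They also noted in [1, Remark 3.1] that their rate is not optimal and that the effect of inertia on the rate is not understood. Their analysis uses strong pseudo-monotonicity only through
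$$\langle Fx,x-p\rangle\ge\delta\|x-p\|^2\quad\forall x\in C,\tag{1.1}$$
a condition known as quasi-strong monotonicity [6]. This raises a question: what is the best rate that any use of inertia, memory and adaptive stepsizes can guarantee from (1.1) and Lipschitz continuity?

The best rate per evaluation is known to have the form $1-c/\kappa$ with $c$ of order one, where $\kappa=L/\delta$. The problem is therefore to find $c$ as $\kappa\to\infty$. Operator extrapolation [7], which is the forward-reflected-backward scheme of [8], attains $c=1/2$ for every $C$. In the other direction, affine examples give $c\le2$ [9]. Shugart and Altschuler [10] improved this to $c\le4/(3\sqrt3)\approx0.770$ for Krylov methods.

The closest work is [11], which concerns the sublinear rate for monotone equations. It constructs a method with asymptotic constant $\varphi^5$ and proves this constant optimal within a family of fixed-kernel second-order methods. The golden-ratio constant below thus has a precedent there. We know of no earlier matching lower bound for general methods.

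We focus on the case $C=H$ with $\dim H=\infty$, and put
$$\lambda:=2\varphi^{-5/2}=0.600566\ldots$$
We prove the following.

* For $\kappa\ge36$, a non-inertial algorithm has rate $\exp(-(\lambda-3\kappa^{-1/2})/\kappa)$ per evaluation (Theorem 3.1).
* For $\kappa>10^7$, every deterministic method whose queries depend continuously on its observations has rate at best $\exp(-(\lambda+30\kappa^{-1/3})/\kappa)$ on a generic $L$-Lipschitz operator satisfying (1.1) (Theorem 3.4).

Hence $c=\lambda$ for these methods, and no form of inertia improves on the best non-inertial scheme at leading order. The lower bound is the main result. The hard operators satisfy (1.1), but they are not claimed to be pseudo-monotone. Methods with discontinuous tests, such as backtracking, are not covered.

The proof starts from semidefinite duality, as in performance estimation [12, 13]. The dual multipliers form an electrical network with one node per evaluation, and we show that the average efficiency of its nodes is at most $\lambda$. A fixed point argument then passes from prescribed coefficients to adaptive methods.

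Section 2 fixes the setting. Section 3 contains the algorithm, the network inequality and the lower bound. Section 4 applies the results to inertial algorithms.

## 2 Preliminaries

We write $t^+=\max\{t,0\}$, and $\mathrm i$ denotes the imaginary unit.

**Fact 2.1.** (Kirszbraun–Valentine [14]) *An $L$-Lipschitz map from a subset of $H$ into $H$ has an $L$-Lipschitz extension to $H$.*

**Fact 2.2.** (Kakutani [15]) *A set-valued self-map of a nonempty compact convex subset of a Euclidean space has a fixed point if it has closed graph and nonempty convex values.*

**Definition 2.1.** *A sequence $\{x_n\}$ converges R-linearly to $p$ with rate $\rho<1$ if $\|x_n-p\|=O(\rho^n)$.*

**Definition 2.2.** *The class $\mathcal F(L,\delta)$ consists of the $L$-Lipschitz maps $F:H\to H$ that satisfy (1.1) with $C=H$ for some $p=p_F$.*

**Definition 2.3.** *A continuous method consists of a point $x_1\in H$ and continuous maps $M_n:(H\setminus\{0\})^n\to H$, $n\ge1$. On an operator $F$ it generates*
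$$x_{n+1}=M_n(Fx_1,\dots,Fx_n).$$
*If $Fx_n=0$, it stops and stays at $x_n$. The maps may depend on $L$ and $\delta$. No linear span condition is imposed.*

**Remark 2.1.** The point $p_F$ is the unique zero of $F$. The class $\mathcal F(L,\delta)$ is complete for the metric $\sup_x\|Fx-Gx\|/(1+\|x\|)$, and $p_F$ is continuous in $F$. Both facts follow from $\delta\|p_G\|\le\|G0\|$ and $\delta\|p_F-p_G\|\le\|Fp_G-Gp_G\|$.

**Remark 2.2.** Let $c>0$. Multiplying $M_n$ by a continuous cutoff gives a continuous map on all of $H^n$ that equals $M_n$ whenever all arguments have norm at least $c$. We call the resulting method the *cutoff at level $c$*. If all answers in a run of the cutoff have norm at least $c$, that run is also a run of the original method.

## 3 R-linear Convergence Analysis

### 3.1 Popov's algorithm with two stepsizes

The following scheme belongs to the generalized optimistic gradient family [3, 16]. Put $\nu=\varphi^{-3/2}$, so that $\lambda+\nu=\sqrt5\,\nu$.

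**Algorithm 1.**

**Initialization:** *Let $\kappa\ge36$, $\varepsilon=2\kappa^{-1/2}$ and $y_1=x_1\in H$.*

**Step 1.** *Compute $u_n=\sqrt{1-\varepsilon}\,Fx_n/L$.*

**Step 2.** *Set $y_{n+1}=y_n-\lambda u_n$ and $x_{n+1}=y_{n+1}-\nu u_n$. Increase $n$ by one and return to Step 1.*

For the analysis, put $x_0=p$, $u_0=0$, $\xi_n=x_n-p$, $d_n=x_n-x_{n-1}$ and
$$V_n=\|y_n-p\|^2+\varphi^{-1}\|d_n\|^2-2\nu^2\|u_{n-1}\|^2 .$$

**Lemma 3.1.** *If $F\in\mathcal F(L,\delta)$, then for $n\ge1$,*
$$V_n-V_{n+1}\ge2\lambda\langle u_n,\xi_n\rangle+\varepsilon\varphi^{-1}\|d_n\|^2,$$
$$\varepsilon\varphi^{-2}\|\xi_n\|^2\le V_{n+1}\le(1+\varepsilon)\|\xi_n\|^2+\langle u_n,\xi_n\rangle+(3+1/\varepsilon)\|d_{n+1}\|^2.$$

*Proof.* We have $y_n-p=\xi_n+\nu u_{n-1}$ and $d_{n+1}=-\nu(\sqrt5u_n-u_{n-1})$. Expanding and using $\varphi^2=\varphi+1$ gives the identity
$$V_n-V_{n+1}=2\lambda\langle u_n,\xi_n\rangle+\varphi^{-1}\big(\|d_n\|^2-\|u_n-u_{n-1}\|^2\big).$$
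Lipschitz continuity now gives the first claim.

Next, $y_{n+1}-p=\xi_n+d_{n+1}+\nu u_n$. Minimizing over the vector $d_{n+1}$ and using $\langle u_n,\xi_n\rangle\ge0$, we obtain
$$V_{n+1}\ge\varphi^{-2}\|\xi_n+\nu u_n\|^2-2\nu^2\|u_n\|^2\ge\varphi^{-2}(\|\xi_n\|^2-\|u_n\|^2)\ge\varepsilon\varphi^{-2}\|\xi_n\|^2.$$
Finally, $2\nu\langle d_{n+1},u_n\rangle-\nu^2\|u_n\|^2\le\|d_{n+1}\|^2$ gives
$$V_{n+1}\le\|\xi_n+d_{n+1}\|^2+2\nu\langle u_n,\xi_n\rangle+\varphi\|d_{n+1}\|^2.$$
Young's inequality and $2\nu<1$ finish the proof. ∎

**Theorem 3.1.** *If $F\in\mathcal F(L,\delta)$ and $\kappa\ge36$, Algorithm 1 satisfies*
$$\|x_{N+1}-p\|\le2\kappa^{1/4}\exp\Big(-\big(\lambda-3\kappa^{-1/2}\big)\frac N\kappa\Big)\|x_1-p\|\qquad\forall N\ge0.$$

*Proof.* Let $\bar\delta=\sqrt{1-\varepsilon}/\kappa\le\varepsilon^2/4$ and $\vartheta=2\lambda\bar\delta/(1+\varepsilon+\bar\delta)$. Put $W_n=V_n-\varepsilon\varphi^{-1}\|d_n\|^2$. We have $\bar\delta\|\xi_n\|^2\le\langle u_n,\xi_n\rangle$, $\bar\delta(3+1/\varepsilon)\le\varepsilon/2$ and $\lambda<\varphi^{-1}$. So Lemma 3.1 gives
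$$\vartheta W_{n+1}\le\vartheta V_{n+1}\le2\lambda\langle u_n,\xi_n\rangle+\varepsilon\varphi^{-1}\|d_{n+1}\|^2\le W_n-W_{n+1}.$$
Also $W_n\ge V_{n+1}\ge\varepsilon\varphi^{-2}\|\xi_n\|^2$ and $W_1\le\varphi\|\xi_1\|^2$. Hence
$$\|\xi_{N+1}\|^2\le\varphi^3\varepsilon^{-1}(1+\vartheta)^{-N}\|\xi_1\|^2.$$
It remains to note that $\log(1+\vartheta)\ge\vartheta/(1+\vartheta)\ge2\lambda(1-2\varepsilon)/\kappa$. ∎

### 3.2 An inequality for complex networks

The arguments below use standard tools for real networks, namely the maximum principle, the Dirichlet principle and Green's identity; see [17].

Let $N\ge2$, let $a_{jl}=a_{lj}>0$ for distinct $j,l\in\{1,\dots,N\}$, and let $m_j>0$. On $\mathbb C^N$ define
$$(\Lambda f)_j=\sum_{l\ne j}a_{jl}(f_j-f_l),\qquad Y=\Lambda-\mathrm i\operatorname{diag}(m),\qquad \mathcal E(f)=\sum_{j<l}a_{jl}|f_j-f_l|^2 .$$
Thus $\mathcal E(f)=\operatorname{Re}(\bar f^{\,T}Yf)$. We write $\mathcal E(\cdot,\cdot)$ for the associated real bilinear form.

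Call $f$ *$Y$-harmonic* on a set $S$ if $Yf=0$ on $S$, and define $\Lambda$-harmonic likewise. For a proper subset $S$, values prescribed off $S$ have unique harmonic extensions of both kinds, because the corresponding submatrices have positive definite real part. If $(Yf)_j=0$, the triangle inequality gives $(\Lambda|f|)_j\le0$. The maximum principle therefore gives the following comparison.

> **(CP)** If $f$ is $Y$-harmonic and $w$ is $\Lambda$-harmonic on a proper subset $S$, and $|f|\le w$ off $S$, then $|f|\le w$ everywhere.

Fix a node $k$. Let $f,h$ be $Y$-harmonic and let $\pi$ be $\Lambda$-harmonic on $\{k+1,\dots,N\}$, with
$$(f_l,h_l,\pi_l)=(1,0,0)\quad(l<k),\qquad (f_k,h_k,\pi_k)=(0,1,1).$$
By (CP), $|h|\le\pi$ and $|f|\le1-\pi$. Define
$$D_k=h^TYh,\quad b_k=h^TY(f+h),\quad T_k=(f+h)^TY(f+h),\quad R_k=\mathcal E(\pi),\quad r_k=\frac{R_k}{|D_k|}.$$
The boundary values are real, so the left factors in these products may be conjugated. In particular,
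$$\operatorname{Re}D_k=\mathcal E(h)>0,\quad \operatorname{Re}T_k=\mathcal E(f+h),\quad \operatorname{Im}D_k<0,\quad \operatorname{Im}T_k<0.$$
The vector $f+h-(b_k/D_k)h$ is $Y$-harmonic at $k$ as well. Hence, with $T_0=0$,
$$T_k-T_{k-1}=b_k^2/D_k,\qquad T_N=-\mathrm i\sum_jm_j.\tag{3.1}$$
Define the *gain*, *cost* and *efficiency* of node $k$ by
$$g_k=-\operatorname{Im}\frac{b_k^2}{D_k},\qquad E_k=\operatorname{Re}T_k+\frac{(\operatorname{Im}b_k)^2}{\operatorname{Re}D_k}>0,\qquad \gamma_k=\frac{g_k^+}{E_k}.$$
Our aim is to prove $\sum_k\gamma_k\le\lambda N$.

The numbers $\gamma_j$ and $r_j$ do not change when $Y$ is multiplied by a positive constant. When studying one node $k$, we therefore drop its index and normalize
$$D=1-\mathrm iq,\qquad b=\alpha-\mathrm i\beta .$$
Then $q>0$, $E=\operatorname{Re}T+\beta^2$, and
$$g=\Phi(\alpha,\beta,q):=\frac{2\alpha\beta+q(\beta^2-\alpha^2)}{1+q^2}.$$

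**Lemma 3.2.** *Let $\alpha,q,t\ge0$ and $\beta\in\mathbb R$. Put $y=\beta-q$, $\sigma=1+q^2$ and $\Omega(y)=0.51y+2y^2$.*

*(i) If $\alpha\le1$, then $\Phi\le\lambda(\alpha+\beta^2+\Omega(y^+))$.*

*(ii) If $1\le\alpha^2\le(1-y^+)t$, then $\Phi\le\lambda(t+\beta^2)$.*

*(iii) If $0<R\le1$ and $\alpha^2\le(1-R)t$, then for $Z\ge0$,*
$$\Phi(\alpha,\beta,q)\le\Phi(\alpha,\beta,q+Z)+\frac{Z}{4R}(t+\beta^2).$$

*(iv) If, in addition to the hypotheses of (iii), $r:=R/\sqrt\sigma\ge3/4$, then $\Phi\le(\frac{27}{20}-r)(t+\beta^2)$.*

*Proof.* We have
$$\Phi=\frac{(\alpha+\beta)^2}2-\frac{(\beta-\alpha-q(\alpha+\beta))^2}{2\sigma}.$$
If $\alpha\le1/5$, this gives $\Phi\le\frac12(1+\alpha)(\alpha+\beta^2)\le\lambda(\alpha+\beta^2)$. If $\beta\le0$, then $\Phi\le\beta^2/2$.

Suppose $\alpha\ge1/5$ and $0<\beta\le q$. The maximizer $(\beta-\alpha)/(\beta+\alpha)$ of $\Phi(\alpha,\beta,\cdot)$ is at most $\beta$, and the positive superlevel sets of this function are intervals. So $\Phi\le\Phi(\alpha,\beta,\beta)^+$. It therefore suffices to prove (i) and (ii) for $y\ge0$. With $a=1-\alpha$,
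$$\Phi=q+2y-\frac{2ay+q(a^2-y^2)}{\sigma}.\tag{3.2}$$

(i) For fixed $q$, the function $G=\Phi-\lambda(\alpha+\beta^2+\Omega(y))$ is quadratic in $(a,y)$. For $q>0$, maximizing over $a\in\mathbb R$ gives
$$G\le c_0(q)+\Big(2-2\lambda q-\frac\lambda q-0.51\lambda\Big)y+\Big(\frac1q-3\lambda\Big)y^2,$$
where
$$c_0(q)=q-\lambda\sigma+\frac{\lambda^2\sigma}{4q}=-\frac\lambda q\big(q-\varphi^{-1/2}\big)^2\Big(q-\frac{\varphi^{-3/2}}2\Big).$$
Thus $c_0(q)\le0$ for $q\ge1/4$. The coefficient of $y$ is at most $2-(2\sqrt2+0.51)\lambda<0$. This proves $G\le0$ when $q\ge1/(3\lambda)$.

For $0\le q<1/(3\lambda)$, the Hessian of $G$ has determinant $4(3\lambda q-1)/\sigma<0$, and $G\to-\infty$ as $y\to\infty$. So the maximum of $G$ on $[0,1]\times[0,\infty)$ lies on the boundary.

* The side $a=1$ is covered by the case $\alpha\le1/5$.
* On $y=0$, use $c_0\le0$ if $q\ge1/4$. Otherwise $\Phi\le q(q^2+2\alpha)\le(\alpha+\beta^2)/2$.
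* On $a=0$, we have $\Phi\le\beta+y+y^2/2$. Since $\beta-\lambda\beta^2\le5/12$, this gives $G\le-0.183+0.694y-0.7y^2<0$.

(ii) By (3.2),
$$\Phi-\lambda\beta^2\le\tfrac5{12}+(2\alpha-1)y+\tfrac{y^2}2\le\alpha^2\big(\tfrac5{12}+y+\tfrac{y^2}2\big).$$
Moreover $(1-y)(\frac5{12}+y+\frac{y^2}2)\le\frac5{12}+\frac{7y}{12}-\frac{y^2}2<0.59$.

(iii) The Cauchy–Schwarz inequality gives
$$-\partial_q\Phi=\frac{(\alpha+q\beta)^2-(\beta-q\alpha)^2}{\sigma^2}\le\frac{\sigma-R}{\sigma^2}(t+\beta^2)\le\frac{t+\beta^2}{4R}.$$

(iv) Let $z=1-r\in[0,1/4]$ and $\Gamma=0.35+z$. Then $1-r^2(1+r)/4\ge\frac12+z$, and
$$\Gamma^2(\tfrac12+z)-z=0.06125-0.5275z+1.2z^2+z^3>0.$$
Write $q=\tan\psi$, so that $\cos\psi\ge r$. It follows that
$$\cos^2\psi-r\cos\psi+r\Gamma\sin\psi\le1-r-\frac{\sin^2\psi}{1+r}+r\Gamma\sin\psi\le1-r+\frac{r^2(1+r)\Gamma^2}4\le\Gamma^2.$$
After multiplication by $\sigma$, this reads $(1-R)(1-q\Gamma)\le\Gamma(\Gamma\sigma-q)$. As $q\Gamma<1$, we get $\Gamma\sigma\ge q$. This settles the case $R=1$, in which $\alpha=0$. For $R<1$ the same inequality gives
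$$\Big(\frac{\Gamma\sigma}{1-R}+q\Big)(\Gamma\sigma-q)\ge1.$$
Hence the quadratic form $\Gamma\big(\alpha^2/(1-R)+\beta^2\big)-\Phi$ in $(\alpha,\beta)$ is nonnegative. ∎

Call a node $j$ *damped* if $r_j\le3/4$. Node 1 is damped, since $R_1=0$. For $j\ge2$, let $\mathcal A_j$ be the set of damped nodes below $j$, and put $s_j=\sum_{l\in\mathcal A_j}a_{jl}>0$.

For a fixed $k\ge2$ we have $0<\pi_j<1$ for all $j>k$. For $j\ne k$, put
$$J_j=a_{kj}(1-\pi_j),\qquad z_j=\frac{f_j}{1-\pi_j}.$$
Then $|z_j|\le1$, and $z_j=1$ for $j<k$. Also
$$R=\sum_{j\ne k}J_j,\qquad A:=D-b=\sum_{j\ne k}J_jz_j .$$
In the normalization above, $y=\beta-q=\operatorname{Im}A\le R$. Finally, put
$$X=R-\operatorname{Re}A\ge0,\qquad e=f-(1-\pi),\qquad B=\mathcal E(e).$$

**Lemma 3.3.** *Let $k\ge2$ and $\operatorname{Re}D=1$. Then:*

*(a) $R\le1$, $\alpha\ge0$, $\operatorname{Re}T=\alpha+X+B$, $X^2\le(1-R)B$ and $\alpha^2\le(1-R)\operatorname{Re}T$.*

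*(b) $B\ge\sum_{j>k}J_j|1-z_j|^2(1-\pi_j)/\pi_j$.*

*(c) For every $j>k$,*
$$\frac{J_j\pi_j}{R}\big(|z_j|-\tfrac34\big)^+\le\frac{a_{kj}}{s_j}\big(r_j-\tfrac34\big)^+.$$

*Proof.* (a) Put $e'=h-\pi$. Both $e$ and $e'$ vanish on $\{1,\dots,k\}$, so for real $s,t$,
$$\operatorname{Re}\big[(sf+th)^TY(sf+th)\big]=R(s-t)^2+\mathcal E(se+te').$$
Comparing coefficients gives $\mathcal E(e')=1-R$ and $\mathcal E(e,e')=X$. Consequently $\operatorname{Re}T=\mathcal E(e+e')$ and $\alpha=1-R+X=\mathcal E(e+e',e')$. The two quadratic inequalities follow from Cauchy–Schwarz.

(b) Let $w=\pi$ above $k$ and $w=0$ elsewhere. Then $(\Lambda w)_j=a_{kj}$ for $j>k$. With the convention $0/0=0$,
$$|e_j-e_l|^2\ge(w_j-w_l)\Big(\frac{|e_j|^2}{w_j}-\frac{|e_l|^2}{w_l}\Big).$$
Summing over edges gives $B\ge\sum_{j>k}a_{kj}|e_j|^2/\pi_j$, which is (b).

(c) Let $n>k$, and let $h^{(n)},\pi^{(n)}$ be the vectors attached to node $n$. Suppose that $w$ is $\Lambda$-harmonic on $\{n,\dots,N\}$ and that $|f|\le w$. The symmetry of $Y$ and $\Lambda$ gives
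$$D_nf_n=\sum_{l<n\le l'}f_l\,a_{ll'}h^{(n)}_{l'},\qquad R_nw_n=\sum_{l<n\le l'}w_l\,a_{ll'}\pi^{(n)}_{l'}.$$
Since $|h^{(n)}|\le\pi^{(n)}$, we obtain
$$|f_n|\le r_nw_n.\tag{3.3}$$
In particular, $|f_n|\le\frac34(1-\pi_n)$ at every damped node $n>k$.

Let $\theta$ equal $1$ below $k$, vanish at $k$ and at the nodes of $\mathcal A_j$ above $k$, and be $\Lambda$-harmonic elsewhere. Put $P=\theta_j/(1-\pi_j)\in[0,1]$. By (CP), $|f|\le\frac34(1-\pi)+\frac14\theta$. The right side is $\Lambda$-harmonic on $\{j,\dots,N\}$. So (3.3) gives $|z_j|\le r_j\big(P+\frac34(1-P)\big)$. Since $r_j\le1$ by (a),
$$(|z_j|-\tfrac34)^+\le P\,(r_j-\tfrac34)^+.\tag{3.4}$$

Let $\eta$ minimize $\mathcal E$ subject to $\eta_j=1$ and $\eta=0$ on $\{1,\dots,k\}$. Let $\eta'$ be the minimizer under the further condition $\eta'=0$ on $\mathcal A_j$. Denote their energies by $c$ and $c'$. Then $0\le\eta'\le\eta$ and $c'\ge s_j$. From $\eta^T\Lambda(1-\pi)=0$ and $\eta'^T\Lambda\theta=0$ we get
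$$\theta_jc'=\sum_{l<k<l'}a_{ll'}\eta'_{l'}\le\sum_{l<k<l'}a_{ll'}\eta_{l'}=(1-\pi_j)c.$$
Thus $P\le c/s_j$.

To bound $c$, let $\chi(t)=\min\{t/\pi_j,\,(1-t)/(1-\pi_j)\}$ and $\Psi(t)=\int_0^t\chi'^2$. Cauchy–Schwarz on each edge gives
$$c\le\mathcal E(\chi(\pi))\le\Psi(\pi)^T\Lambda\pi=R\,\Psi(1)=\frac R{\pi_j(1-\pi_j)}.$$
Combining these bounds with (3.4) proves (c). ∎

**Theorem 3.2.** *Every network as above satisfies $\sum_{k=1}^N\gamma_k\le\lambda N$.*

*Proof.* If $j$ is not damped, Lemmas 3.2(iv) and 3.3(a) give
$$\gamma_j\le\lambda-(r_j-\tfrac34).\tag{3.5}$$
We shall prove that every damped node $k$ satisfies
$$\gamma_k\le\lambda+\sum_{j>k}\frac{a_{kj}}{s_j}(r_j-\tfrac34)^+.\tag{3.6}$$
For each $j\ge2$, the weights $a_{kj}/s_j$ sum to one over the damped $k<j$. Adding (3.5) and (3.6) over all nodes will therefore prove the theorem.

For $k=1$ we have $b=T=D$, so $\gamma_1\le1/2$. Let $k\ge2$. If $\alpha\ge1$, then Lemma 3.2(ii) applies because $y\le R$, and it gives $\gamma\le\lambda$.

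Let $\alpha<1$, and define $y_0\ge0$ by $\Omega(y_0)=X+B$. Apply Lemma 3.2(iii) with $Z=(y-y_0)^+$, and then Lemma 3.2(i). This gives
$$\gamma\le\lambda+\frac{(y-y_0)^+}{4R}.\tag{3.7}$$
Put $\mu=0.51+4y_0$ and
$$W(z)=\mu\operatorname{Im}z-(1+2y_0)(1-\operatorname{Re}z)-2y_0^2 .$$
We have $X+B=\mu y_0-2y_0^2$. Lemma 3.3(a) gives $B/2\ge2y_0X-2y_0^2(1-R)$. Hence
$$\mu(y-y_0)\le\sum_{j\ne k}J_jW(z_j)-\frac B2\le\sum_{j>k}J_j\Big[W(z_j)-\frac{1-\pi_j}{2\pi_j}|1-z_j|^2\Big],\tag{3.8}$$
where the last step uses $W(1)\le0$ and Lemma 3.3(b).

The function $W$ is nonpositive on the disk $|z|\le3/4$, because
$$(1+2y_0+2y_0^2)^2-\tfrac9{16}\big(\mu^2+(1+2y_0)^2\big)\ge8y_0(y_0-0.3)^2+1.55y_0^2-1.265y_0+0.29>0.$$
Now suppose $|z_j|>3/4$. Put $\hat z=z_j/|z_j|$, $s=|1-\hat z|$ and $\tau=4|z_j|-3\le|z_j|$. Since $W$ is affine, $W(z_j)\le\tau W(\hat z)$. Also $|1-z_j|^2\ge|z_j|s^2\ge\tau s^2$. So the bracket in (3.8) is at most
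$$\tau\Big(\mu s-y_0s^2-2y_0^2-\frac{s^2}{2\pi_j}\Big)\le\tau\Big(\min\{\mu,2\}\,s-\frac{s^2}{2\pi_j}\Big)\le\tau\mu\pi_j .$$
Here we used $y_0s^2+2y_0^2\ge2\sqrt2\,y_0^{3/2}s$ and $\mu-2\sqrt2\,y_0^{3/2}\le0.51+\frac{32}{27}<2$. Therefore
$$y-y_0\le4\sum_{j>k}J_j\pi_j(|z_j|-\tfrac34)^+.$$
Together with (3.7) and Lemma 3.3(c), this proves (3.6). ∎

**Remark 3.1.** Equality holds in Lemma 3.2(i) at $\alpha=\varphi^{-2}$, $\beta=q=\varphi^{-1/2}$. These are the values for an infinite path with conductances $\varphi^{-1}$ and masses $\lambda$. The same two numbers are the multipliers in the proof of Lemma 3.1.

### 3.3 The lower bound for continuous methods

In the next three lemmas we assume
$$N\ge2,\qquad 0<\varepsilon\le0.01,\qquad 0<d\le\varepsilon^3/8,\qquad Q=\exp\big(-2(\lambda+7\varepsilon)dN\big).$$
For vectors $u_1,\dots,u_N,p$ and $x_1,\dots,x_{N+1}$, put $v_k=u_k+dp$. We consider the following conditions, for all $k,l\le N$:
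$$\begin{aligned}
&\|x_k-x_l-\varepsilon(u_k-u_l)\|^2-\|u_k-u_l\|^2\ge0,\\
&\langle v_k,x_k-p\rangle-\varepsilon\|v_k\|^2\ge0,\\
&\|x_{N+1}-p\|^2-Q\|p\|^2\ge0 .
\end{aligned}\tag{3.9}$$

**Lemma 3.4.** *For arbitrary real coefficients $c_{kj}$, $j<k\le N+1$, there are $u_1,\dots,u_N,p\in\mathbb R^{N+1}$ with $\|p\|=1$ such that (3.9) holds for $x_k=\sum_{j<k}c_{kj}u_j$.*

*Proof.* The left sides of (3.9) are linear in the Gram matrix of $(u_1,\dots,u_N,p)$. A solution with $p=0$ has all $u_k=0$, by the second condition and induction. So if the lemma fails, no positive semidefinite matrix of trace one satisfies (3.9). By the minimax theorem, some nonnegative combination of the left sides is then a negative definite quadratic form in scalar variables $(u,p)\in\mathbb R^{N+1}$. By perturbation and scaling, we may take all weights positive and the last weight equal to one.

Put $\iota=\mathrm i-\varepsilon$, $\omega=1-d\iota$, and
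$$\zeta_k=x_k-p+\iota v_k=x_k+\iota u_k-\omega p .$$
The first two expressions in (3.9) are $\operatorname{Re}[(\zeta_k-\zeta_l)^2]$ and $\frac12\operatorname{Im}[\zeta_k^2]$. The weights thus define a network $Y$ with
$$\operatorname{Re}(\zeta^TY\zeta)+(x_{N+1}-p)^2\le Qp^2\qquad\forall(u,p)\in\mathbb R^{N+1}.\tag{3.10}$$
Let $d'=d(1+\varepsilon d)=-\frac12\operatorname{Im}(\omega^2)$, and set $S_k=Q-2d'\operatorname{Im}T_k>0$. By (3.1), and by taking $u=0$ in (3.10),
$$S_0=Q,\qquad S_k-S_{k-1}=2d'g_k,\qquad S_N\ge1.\tag{3.11}$$

Fix $k$. Take $u_j=0$ for $j<k$, and let $u_k$ and $p$ be arbitrary. Then $\zeta$ agrees on $\{1,\dots,k\}$ with
$$\zeta^\circ=-\omega p(f+h)+\iota u_kh.$$
Since $x_j$ depends only on earlier $u$'s and $\operatorname{Im}\iota=1$, we can choose $u_{k+1},\dots,u_N$ successively so that $\zeta-\zeta^\circ$ is real. As $\zeta^\circ$ is $Y$-harmonic above $k$,
$$\operatorname{Re}(\zeta^TY\zeta)=\operatorname{Re}(\zeta^{\circ T}Y\zeta^\circ)+\mathcal E(\zeta-\zeta^\circ)\ge\operatorname{Re}(\zeta^{\circ T}Y\zeta^\circ).$$
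Dropping the index $k$ from the network quantities, we conclude from (3.10) that
$$\operatorname{Re}\big(\omega^2Tp^2-2\omega\iota b\,pu_k+\iota^2Du_k^2\big)\le Qp^2\qquad\forall p,u_k\in\mathbb R.$$
Now $0<-\operatorname{Re}(\iota^2D)\le\operatorname{Re}D+2\varepsilon|D|$ and $\operatorname{Re}(\omega^2)\ge1-\varepsilon$. Maximizing over $u_k$ gives
$$S_k\ge(1-\varepsilon)\operatorname{Re}T+\frac{(\operatorname{Re}(\omega\iota b))^2}{\operatorname{Re}D+2\varepsilon|D|}.$$
Since $|\omega\iota-\mathrm i|\le2\varepsilon$, the numerator is at least $(\operatorname{Im}b)^2-4\varepsilon|b|^2$. Cauchy–Schwarz for $\mathcal E$ gives $(\operatorname{Re}b)^2\le\operatorname{Re}T\operatorname{Re}D$. Hence $|b|^2\le E\operatorname{Re}D$ and $\gamma\le\operatorname{Re}D/|D|\le1$. It follows that
$$S_k\ge\frac{(1-5\varepsilon)E}{1+2\varepsilon|D|/\operatorname{Re}D},\qquad\text{and so}\qquad\frac{g_k^+}{S_k}\le\frac{\gamma_k+2\varepsilon}{1-5\varepsilon}.$$
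In particular, $2d'g_k^+/S_k\le\varepsilon$. By (3.11) and Theorem 3.2,
$$\log\frac1Q\le\sum_{k=1}^N\log\frac{S_k}{S_{k-1}}\le\frac{2d'(\lambda+2\varepsilon)N}{(1-\varepsilon)(1-5\varepsilon)}<2(\lambda+7\varepsilon)dN.$$
This contradicts the definition of $Q$. ∎

We next allow the points $x_k$ to depend on the data. Let $\mathcal U$ be the set of lower triangular matrices of order $N+1$, with rows $u_1,\dots,u_N,p$, such that $\|p\|\le2$.

**Lemma 3.5.** *For $k\le N$, let $x_k:\mathcal U\to\mathbb R^{k-1}\times\{0\}\subset\mathbb R^{N+1}$ be bounded and continuous. Put $x_{N+1}(U)=(p_1,\dots,p_N,0)$. Then some $U\in\mathcal U$ with $\|p\|=1$ satisfies (3.9). In particular, $p_{N+1}^2\ge Q$.*

*Proof.* Fix $t\in(0,1]$. For $G\succeq0$ with last diagonal entry $1$, let $U(G)\in\mathcal U$ be the Cholesky factor of $G+tI$. There are unique coefficients $c(G)$ such that
$$x_k(U(G))=\sum_{j<k}c_{kj}(G)\,u_j,$$
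where the $u_j$ are the rows of $U(G)$. These coefficients are continuous in $G$. They are also bounded, because $G+tI\succeq tI$.

Let $\mathcal G(c)$ be the set of Gram matrices of the solutions in Lemma 3.4. It is nonempty and convex, and $\mathcal G$ has closed graph. The second condition in (3.9) implies $\|v_k\|\le\|x_k-p\|/\varepsilon$. By induction on $k$, the sets $\mathcal G(c(G))$ are therefore bounded uniformly in $G$. Fact 2.2, applied with a large enough bound on the trace, gives $G\in\mathcal G(c(G))$.

For the coefficients $c(G)$, replacing $G$ by $G+tI$ adds to each expression in (3.9) $t$ times its value at orthonormal vectors $u_1,\dots,u_N,p$. These values are at least $-2$, whatever the coefficients are, since then $\langle v_k,x_k\rangle=0$. So $U(G)$ satisfies (3.9) with right sides $-2t$, and $\|p\|^2=1+t$.

The maps $x_k$ are bounded, so the second inequality bounds $U(G)$ uniformly in $t$. Any cluster point as $t\to0$ has the required properties. ∎

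The finite data must now be extended to an operator on all of $H$. Let $\Pi_s$ denote the projection onto the closed ball of radius $s$ about $0$.

**Lemma 3.6.** *Let $F_0:H\to H$ be $\ell$-Lipschitz, let $p\in H$ and let $0<\delta_0\le\varepsilon$. Put $F_1x=\Pi_{\varepsilon\|x-p\|}F_0x$. Then there is $F\in\mathcal F(\ell+5\varepsilon,\delta_0)$ with zero $p$ such that $Fx=F_1x$ whenever $\langle F_1x,x-p\rangle\ge\delta_0\|x-p\|^2$.*

*Proof.* We may take $p=0$. The map $F_1$ is $(\ell+\varepsilon)$-Lipschitz. For $x\ne0$, let $n=x/\|x\|$, and let
$$P_xw=w+\big(\delta_0\|x\|-\langle w,n\rangle\big)^+n$$
be the projection onto the half-space $\{w:\langle w,x\rangle\ge\delta_0\|x\|^2\}$. Define $Fx=P_xF_1x$ and $F0=0$. Only the Lipschitz bound needs proof.

Let $0<\|x\|\le\|x'\|$ and $w=F_1x$. Then $\|w\|\le\varepsilon\|x\|$ and $\|n-n'\|\le\|x-x'\|/\|x\|$. The coefficient of $n$ in $P_xw$ is at most $2\varepsilon\|x\|$. It differs from the coefficient of $n'$ in $P_{x'}w$ by at most $2\varepsilon\|x-x'\|$. Thus $\|P_xw-P_{x'}w\|\le4\varepsilon\|x-x'\|$. The claim follows because $P_{x'}$ is nonexpansive and $F$ is continuous at $0$. ∎

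Put
$$\rho_\kappa=\exp\Big(-\frac{\lambda+30\kappa^{-1/3}}{\kappa}\Big).$$

**Theorem 3.3.** *Let $\dim H=\infty$, $\kappa\ge10^7$, $N\ge2$ and $r>0$. For every continuous method there is $F\in\mathcal F(L,\delta)$ with $\|x_1-p_F\|=r$ and*
$$\|x_n-p_F\|\ge\frac r2\,\rho_\kappa^N\qquad(1\le n\le N+1).$$

*Proof.* Take $\varepsilon=(9/\kappa)^{1/3}$ and $d=(1+7\varepsilon)/((1-\varepsilon)\kappa)$. The standing assumptions on $\varepsilon$ and $d$ hold. Also $(\lambda+7\varepsilon)d\le(\lambda+13\varepsilon)/\kappa$, so $\sqrt Q\ge\rho_\kappa^N$. By translation and scaling we may assume
$$x_1=0,\qquad r=1,\qquad L=1+7\varepsilon,\qquad \delta=(1-\varepsilon)d.$$
Replace the method by its cutoff at level $\delta\sqrt Q/2$, and denote its queries by $\hat x_k$. Put $\eta=\varepsilon\sqrt{dQ/(2N+2)}$.

*Choice of coordinates.* This step adapts the resisting rotations of [18]. Start with $K_1=\{0\}$. Given compact sets $K_1,\dots,K_k$, choose a unit vector $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ such that $|\langle x,e_k\rangle|\le\eta$ on $K_1\cup\dots\cup K_k$. This is possible because $\dim H=\infty$. Define the compact sets
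$$B_k=\{w+sx:\ x\in K_k,\ 0\le s\le d,\ w\in\operatorname{span}(e_1,\dots,e_k),\ \|w\|\le\|x\|+2\},$$
$$K_{k+1}=M_k(B_1\times\dots\times B_k).$$
Continue until $e_{N+1}$ has been chosen, and identify $\operatorname{span}(e_1,\dots,e_{N+1})$ with $\mathbb R^{N+1}$.

*Choice of answers.* For $U\in\mathcal U$, run the method with the answers
$$\hat f_k=\Pi_{\varepsilon\|\hat x_k-p\|}f_k,\qquad f_k=u_k+d\hat x_k .$$
By induction, $\hat x_k\in K_k$ and $\hat f_k\in B_k$, and both depend continuously on $U$.

For $k\le N$, obtain $x_k(U)\in\mathbb R^{N+1}$ by applying $t\mapsto\operatorname{sign}(t)(|t|-\eta)^+$ to each coordinate $\langle\hat x_k,e_l\rangle$. The coordinates with $l\ge k$ become zero. So Lemma 3.5 applies, and we fix the matrix $U$ it provides. From the last coordinate,
$$\|\hat x_k-p\|\ge\sqrt Q-\eta\ge\sqrt Q/2\qquad(k\le N+1).\tag{3.12}$$

*Construction of the operator.* The first condition in (3.9) gives
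$$(1-\varepsilon)\|u_k-u_l\|\le\|x_k-x_l\|\le\|\hat x_k-\hat x_l\|.$$
By Fact 2.1, there is a $(1+2\varepsilon)$-Lipschitz map $F_0$ with $F_0\hat x_k=f_k$ for $k\le N$.

Write $\xi_k=\hat x_k-p$, so that $f_k=v_k+d\xi_k$. The second condition in (3.9), the choice of $\eta$ and (3.12) give
$$\langle f_k,\xi_k\rangle\ge d\|\xi_k\|^2+\varepsilon\|v_k\|^2-\eta\sqrt{N+1}\,\|v_k\|\ge\delta\|\xi_k\|^2+\frac\varepsilon2\|v_k\|^2 .$$
If $\hat f_k\ne f_k$, then $\|f_k\|>\varepsilon\|\xi_k\|$, and hence $\|v_k\|\ge\|f_k\|/2$. In that case
$$\langle\hat f_k,\xi_k\rangle\ge\frac{\varepsilon\|\xi_k\|}{\|f_k\|}\cdot\frac{\varepsilon\|f_k\|^2}8\ge\frac{\varepsilon^3}8\|\xi_k\|^2 .$$
So $\langle\hat f_k,\xi_k\rangle\ge\delta\|\xi_k\|^2$ in both cases. Lemma 3.6 gives $F\in\mathcal F(L,\delta)$ with zero $p$ and $F\hat x_k=\hat f_k$.

By (3.12), all these answers have norm at least $\delta\sqrt Q/2$. The $\hat x_k$ are therefore the iterates of the original method on $F$, and (3.12) proves the theorem. ∎

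The operator in Theorem 3.3 depends on $N$, whereas the constant in an R-linear estimate may depend on the operator. A category argument closes this gap.

**Theorem 3.4.** *Let $\dim H=\infty$ and $\kappa>10^7$. For every continuous method, the operators $F\in\mathcal F(L,\delta)$ with*
$$\limsup_{n\to\infty}\|x_n-p_F\|^{1/n}\ge\rho_\kappa$$
*contain a dense $G_\delta$ subset of $\mathcal F(L,\delta)$.*

*Consequently, let $\rho^*(\kappa)$ be the infimum of the rates $\rho$ such that some continuous method converges R-linearly with rate $\rho$ on every $F\in\mathcal F(L,\delta)$. Then*
$$\rho^*(\kappa)=1-\frac{2\varphi^{-5/2}}{\kappa}+O(\kappa^{-4/3})\qquad(\kappa\to\infty).$$

*Proof.* Fix $0<\rho<\rho_\kappa$ and an integer $n$. Let $O$ be the set of $F$ for which there is $N\ge n$ such that the first $N$ answers are nonzero and $\|x_{N+1}-p_F\|>\rho^N$. By continuity, $O$ is open. We show that it is dense.

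Take $F_0\in\mathcal F(L,\delta)$ with zero $p_0$. Mixing in an arbitrarily small proportion of the map $x\mapsto\frac{L+\delta}2(x-p_0)$, we may assume that $F_0\in\mathcal F(L-s,\delta+s)$ for some $s>0$. We take $s$ so small that $\kappa'=(L-s)/(\delta+s)$ satisfies $\kappa'\ge10^7$ and $\rho_{\kappa'}>\rho$.

Choose $0<r<r_1<r_2$. Let $\chi(x)$ equal $1$ for $\|x-p_0\|\le r_1$, equal $0$ for $\|x-p_0\|\ge r_2$, and be affine in $\log\|x-p_0\|$ in between. For any $G\in\mathcal F(L-s,\delta+s)$ with $\|p_G-p_0\|=r$, put
$$F=(1-\chi)F_0+\chi G.$$
We have $\|Gx-F_0x\|\le L(2\|x-p_0\|+r)$. So the distance from $F$ to $F_0$ is at most $3Lr_2$, and $F$ has Lipschitz constant at most $L-s+3L/\log(r_2/r_1)$. For $t=\|x-p_0\|\ge r_1$ and $r/r_1$ small,
$$\langle F_0x,x-p_G\rangle\ge(\delta+s)t^2-Ltr\ge\delta(t+r)^2\ge\delta\|x-p_G\|^2.$$
We can therefore fix $r_2$, then $r_1$, then $r$, so that every such $F$ lies in $\mathcal F(L,\delta)$, has zero $p_G$, and is as close to $F_0$ as desired.

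Choose $N\ge\max\{n,2\}$ with $c:=\frac r2\rho_{\kappa'}^{N+1}>\rho^N$. Consider the procedure that first queries $G$ at $p_0$ and then runs on $F$ the cutoff of the given method at level $\delta c$. This is a continuous method for $G$. Theorem 3.3 gives $G$ such that $\|x_j-p_G\|\ge c$ for all $j\le N+1$. The cutoff is then inactive, and $F\in O$. Hence $O$ is dense.

Baire's theorem, applied over all $n$ and a sequence $\rho\uparrow\rho_\kappa$, proves the first assertion. It gives $\rho^*(\kappa)\ge\rho_\kappa$. Theorem 3.1 gives the matching upper bound. ∎

**Remark 3.2.** (i) A method for $\mathrm{VI}(C,F)$ with arbitrary $C$ must handle $C=H$. Under (1.1), the optimal constant of continuous methods for general $C$ therefore lies between the value $1/2$ of [7] and $\lambda$. Its exact value is not determined here.

(ii) It remains open whether discontinuous or randomized methods can exceed $\lambda$. It is also open whether the full strength of strong pseudo-monotonicity allows a larger constant. For a continuous method, any proof of a larger constant must use more than (1.1) and Lipschitz continuity.

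## 4 Examples

In both examples, $C=H$, $\dim H=\infty$ and $\kappa>10^7$.

**Example 4.1.** For $C=H$, the two algorithms of [1] coincide and read
$$w_n=x_n+\alpha(x_n-x_{n-1}),\qquad y_n=w_n-\tau_nFw_n,\qquad x_{n+1}=w_n-\tau_nFy_n,$$
$$\tau_{n+1}=\tau_n\Big/\max\Big\{1,\ \frac{\|Fw_n-Fy_n\|}{\mu\|Fw_n\|}\Big\}.$$
The queries $w_1,y_1,w_2,y_2,\dots$ depend continuously on nonzero answers. If $x_n$ converges R-linearly with rate $\rho$, then the sequence of queries converges with rate $\sqrt\rho$. So for every choice of $\alpha$, $\mu$, $\tau_1$ and starting points, Theorem 3.4 gives
$$\rho\ge\rho_\kappa^2=1-\frac{4\varphi^{-5/2}}{\kappa}+O(\kappa^{-4/3})$$
on a generic $F\in\mathcal F(L,\delta)$. Two steps of Algorithm 1 use the same number of evaluations and attain this rate to first order.

**Example 4.2.** Consider any scheme
$$x_{n+1}=x_n+\sum_{j=2}^n\alpha_{nj}(x_j-x_{j-1})-\sum_{j=1}^n\tau_{nj}Fx_j$$
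whose coefficients, of either sign, are continuous functions of the nonzero answers received so far. This includes multi-step and alternated inertia, anchoring, restarts at prescribed times, and Anderson acceleration with a fixed positive Tikhonov regularization. By Theorem 3.4, none of these schemes guarantees a leading constant larger than $2\varphi^{-5/2}$ on $\mathcal F(L,\delta)$.
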